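# Exact Oracle Inequalities for the Posterior under a Fixed Random Walk Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—Babenko and Belitser showed that, in the Gaussian white noise model, an empirical Bayes posterior contracts at a multiple of the oracle projection risk. We obtain an exact form of this result for an ordinary posterior. The prior makes the log-variances of the coordinates a decreasing random walk. It is proper and depends neither on the data nor on $n$. The loss of a posterior draw exceeds the loss of a draw from the flat-prior posterior of the oracle model by at most $R/n$, where $R$ has an exponential tail, uniformly over $\ell_2$ and $n\ge1$. Hence the posterior risk is at most $\min_N\{\sum_{i>N}\theta_{0i}^2+2N/n\}+C/n$, and no prior can improve the coefficients 1 and 2. For another value of the hyperparameter, the Bayes estimator attains the oracle projection risk itself, up to $C/n$.

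**Key words:** Bayes approach, exact oracle inequality, oracle posterior rate, projection estimator, random walk prior.

**2020 Mathematics Subject Classification:** primary 62G20, 62C10; secondary 62G05.

## 1. INTRODUCTION

Let the data be the sequence $X=(X_i)_{i\in\mathbb N}$ with
$$X_i=\theta_i+n^{-1/2}\xi_i,\tag{1}$$
where the $\xi_i$ are independent standard normal, $n\ge1$ is known and $\theta\in\ell_2$ is unknown. The smallest quadratic risk among the projection estimators $\widehat\theta(N)=(X_iI\{i\le N\})_{i\in\mathbb N}$ is the oracle projection risk
$$r_n(\theta)=\min_{N\ge1}\Big\{\frac Nn+\sum_{i>N}\theta_i^2\Big\}.$$
Babenko and Belitser [1] used this local quantity as a benchmark for posterior contraction. Their main result, Theorem 2 of [1], states that
$$E_{\theta_0}P'\{\|\theta-\theta_0\|^2\ge Mr_n(\theta_0)\mid X\}\le C/M,\qquad \theta_0\in\ell_2,\ M>0.\tag{2}$$
Their prior has a geometric cut-off and $\mathcal N(0,1/n)$ coordinates. Its posterior concentrates around $\theta_0/2$, and $P'$ is an empirical Bayes correction of it.

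This result has been developed in several directions. Belitser [2] treated inverse problems and credible sets. Belitser and Nurushev [3] obtained exponential bounds for data-dependent measures over general projection structures. Oracle bounds for ordinary posteriors are given in [10], [13] and [14]. In particular, Gao, van der Vaart and Zhou [10], with a prior scaled to the noise level, obtain $1+\delta$ times the squared bias plus a large multiple of the variance term. Gao and Zhou [11] constructed a prior free of $n$ that attains the minimax rates over Sobolev balls. All these results determine the contraction radius only up to a constant factor.

More is known for point estimators. The oracle risk can be attained with leading constant one and a remainder of smaller order, see [15] and [7]. Exponential weighting gives a logarithmic remainder [16], [8]. Bellec and Yang [4] reduced the remainder to $C/n$ by $Q$-aggregation, which is not a Bayes procedure.

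We show that an ordinary posterior can be equally precise. A Bayesian who is told the cut-off $N$ and uses a flat prior on the first $N$ coordinates incurs the posterior risk $\sum_{i>N}\theta_{0i}^2+2N/n$. One term $N/n$ comes from the error of the center and the other from the spread. We give an explicit proper prior $\Pi$, the same for all $n$, such that
$$E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X)\le\min_{N\ge0}\Big\{\sum_{i>N}\theta_{0i}^2+\frac{2N}n\Big\}+\frac Cn$$
for all $\theta_0\in\ell_2$ and $n\ge1$. Thus not knowing the cut-off costs as much as estimating a bounded number of extra coordinates, however large the oracle dimension is.

The comparison also holds for the realized losses, with exponential tails. As a consequence, the bound $C/M$ in (2) becomes $C\exp\{-c(\sqrt M-\sqrt2)^2nr_n(\theta_0)\}$ for all $M\ge2$, and the posterior needs no correction. We are not aware of a published posterior oracle inequality with optimal coefficients and a remainder of order $1/n$, even for priors depending on $n$.

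Some ingredients are familiar. Prior variances given by cumulative products appear in [6]. Monotone shrinkage is studied in [5] and, in empirical Bayes form, in [9]. Controlling the noise by maximal inequalities anchored at the oracle is standard for ordered smoothers [15], [4]. Lemma 6 below is an exponential substitute for Stein's identity [17].

Section 2 defines the prior, Section 3 states the results and Section 4 gives minimax consequences. The proofs occupy Sections 5 and 6.

## 2. PRELIMINARIES

The letters $C,c$ denote positive absolute constants that may change from line to line. Empty sums are zero. Let $S_N=\{\theta\in\ell_2:\theta_i=0,\ i>N\}$. For $h\in\{1,2\}$, let $N_h=N_h(\theta_0)$ be a minimizer of $hN/n+\sum_{i>N}\theta_{0i}^2$ over $N\ge0$, and put
$$\rho_n(\theta_0)=\frac{2N_2}n+\sum_{i>N_2}\theta_{0i}^2\le2r_n(\theta_0).$$
By the *oracle posterior* we mean the posterior for the flat prior on $S_{N_2}$. Under it the coordinates $i\le N_2$ are independent $\mathcal N(X_i,1/n)$ and the others vanish. Its risk is $\rho_n(\theta_0)$.

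We now define the prior $\Pi=\Pi_\nu$, where $\nu\in\{3/4,3/2\}$. Put
$$\gamma=1.01,\qquad\alpha=\tfrac12\big(\nu-\log(1+\nu)\big),\qquad p=e^{-\alpha},\qquad q=1-p.$$
Let $J=(J_i)_{i\in\mathbb N}$ be a nondecreasing random walk on $\mathbb Z$ whose starting point and increments are independent, with
$$\Pi(J_1=j)=c_0q^{|j|},\quad j\in\mathbb Z,\qquad\Pi(J_{i+1}-J_i=k)=pq^k,\quad k\ge0,$$
where $c_0$ is the normalizing constant. Given $J$, let
$$\theta_i\overset{ind}\sim\mathcal N(0,\nu\gamma^{-J_i}),\qquad i\in\mathbb N.$$
By the law of large numbers $\sum_i\gamma^{-J_i}<\infty$ almost surely, so this is a probability measure on $\ell_2$.

To describe the posterior, write $y=\sqrt nX$ and
$$v(j)=n\nu\gamma^{-j},\qquad\kappa(j)=\frac1{1+v(j)},\qquad\lambda(j)=1-\kappa(j).$$
Put $\kappa_i=\kappa(J_i)$ and $\lambda_i=\lambda(J_i)$. Then $\kappa_i$ is nondecreasing in $i$, while $\lambda_i$ is nonincreasing and summable. Given $J$, the log-likelihood ratio of the data with respect to pure noise is
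$$\Psi(J)=\sum_i\psi_{J_i}(y_i),\qquad\psi_j(x)=\tfrac12\big(\lambda(j)x^2+\log\kappa(j)\big).$$
The posterior of $J$ is therefore $Z^{-1}e^{\Psi(J)}d\Pi(J)$, where $Z=\int e^{\Psi}d\Pi$. By conjugacy, a posterior draw of $\theta$ is obtained by drawing $J$ from its posterior and setting
$$\sqrt n\,\theta_i=\lambda_iy_i+\sqrt{\lambda_i}\,\zeta_i,\tag{3}$$
where the $\zeta_i$ are independent standard normal and independent of $(X,J)$.

We always restrict $y$ to the set where $Z<\infty$ and $k^{-1}\sum_{i\le k}y_i^2\to1$. This set has probability one under $P_0$, hence under every $P_{\theta_0}$. It is invariant under changes of finitely many coordinates.

**Remark 1.** The following heuristic, not used in the proofs, explains the choice of $\nu$. Keeping the variance constant costs $\alpha$ per coordinate in log-prior. On a long stretch with signal-to-noise ratio $v$, the best gain in log-likelihood is $\frac12(v-\log(1+v))$ per coordinate. So the posterior retains the stretch when $v>\nu$.

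In units of $1/n$, a discarded coordinate has loss $v$. A retained one has loss $v/(1+v)$ for the mean and $2v/(1+v)$ for a draw. The oracle losses are $\min(v,1)$ and $\min(v,2)$ respectively. This suggests $\nu<1$ for the mean and $1<\nu<2$ for a draw.

## 3. MAIN RESULTS

### 3.1. Exact Oracle Properties of the Bayes Estimator and the Posterior

We begin with the posterior mean.

**Theorem 1.** *Let $\nu=3/4$ and $\widehat\theta=E(\theta\mid X)$. For all $n\ge1$, $\theta_0\in\ell_2$ and $u\ge0$,*
$$P_{\theta_0}\Big\{\|\widehat\theta-\theta_0\|^2>\|\widehat\theta(N_1)-\theta_0\|^2+\frac un\Big\}\le Ce^{-cu}.$$
*In particular, $E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le r_n(\theta_0)+C/n$.*

So the accuracy that [4] obtains by $Q$-aggregation is attained by the Bayes rule of one proper prior, for all $n$ at once. The main result concerns the whole posterior.

**Theorem 2.** *Let $n\ge1$ and $\theta_0\in\ell_2$.*

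(i) *Let $\nu=3/2$. Given $X\sim P_{\theta_0}$, a draw $\theta$ from the posterior and a draw $\theta^\circ$ from the oracle posterior can be coupled so that, for all $u\ge0$,*
$$\mathbf P\Big\{\|\theta-\theta_0\|^2>\|\theta^\circ-\theta_0\|^2+\frac un\Big\}\le Ce^{-cu}.\tag{4}$$
*Moreover,*
$$E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi(\theta\mid X)\le\rho_n(\theta_0)+\frac Cn,\tag{5}$$
$$E_{\theta_0}\Pi\Big\{\|\theta-\theta_0\|\ge\sqrt{\rho_n(\theta_0)}+\sqrt{u/n}\ \Big|\ X\Big\}\le Ce^{-cu}.\tag{6}$$

(ii) *For $\nu=3/4$, inequalities (5) and (6) hold with $2r_n(\theta_0)$ in place of $\rho_n(\theta_0)$.*

Taking $u=(\sqrt M-\sqrt2)^2nr_n(\theta_0)$ gives a statement in the form of (2).

**Corollary 1.** *For both priors and all $n\ge1$, $\theta_0\in\ell_2$, $M\ge2$,*
$$E_{\theta_0}\Pi\{\|\theta-\theta_0\|^2\ge Mr_n(\theta_0)\mid X\}\le C\exp\{-c(\sqrt M-\sqrt2)^2nr_n(\theta_0)\}.$$

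Since $nr_n(\theta_0)\ge1$, this implies the bound $C/M$. It also gives contraction for every fixed $M>2$ whenever $nr_n(\theta_0)\to\infty$.

**Remark 2.** The constant in the remainder $C/n$ is large, and we have not tried to optimize it. We do not know whether one prior free of $n$ can satisfy both Theorem 1 and Theorem 2(i). The prior $\Pi_{3/4}$ satisfies Theorem 1, Theorem 2(ii) and Corollary 1 together.

### 3.2. Optimality of the Constants

Under the prior itself, a posterior draw has twice the risk of the posterior mean. The next result is a frequentist version of this well-known fact. Let $e_i$ be the $i$th unit vector.

**Theorem 3.** *Fix $n$, take any prior on $\ell_2$, possibly depending on $n$, and let $\mathcal R(\theta_0)$ be the left-hand side of (5) for this prior. Then, for all $N\ge1$ and $a>0$,*
$$\sup_{\theta_0\in S_N}\mathcal R(\theta_0)\ge\frac{2N}n,\qquad\liminf_{i\to\infty}\mathcal R(ae_i)\ge a^2.$$
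*Consequently, if $\mathcal R(\theta_0)\le c_1\sum_{i>N}\theta_{0i}^2+c_2N/n+c_3/n$ for all $\theta_0$ and $N$, then $c_1\ge1$ and $c_2\ge2$.*

Integrating over $M$ shows that the threshold 2 in Corollary 1 cannot be lowered for any prior either. Theorem 3 concerns ordinary posteriors only. It does not apply to general data-dependent measures, such as a point mass at an estimator.

## 4. EXACT CONSTANTS: MINIMAX VERSUS ORACLE

Let $\nu=3/4$. By Theorem 1, for every $\Theta\subseteq\ell_2$,
$$\sup_{\theta\in\Theta}E_\theta\|\widehat\theta-\theta\|^2\le\inf_{N\ge1}\sup_{\theta\in\Theta}E_\theta\|\widehat\theta(N)-\theta\|^2+\frac Cn,$$
with $C$ independent of $\Theta$. By Theorem 2(ii), the posterior risk obeys twice this bound.

**Sobolev ellipsoids.** If $\sum_ii^{2\beta}\theta_i^2\le Q$, the cut-off $\lceil(2\beta Qn)^{1/(2\beta+1)}\rceil$ gives
$$E_\theta\|\widehat\theta-\theta\|^2\le\Big(1+\frac1{2\beta}\Big)(2\beta Q)^{1/(2\beta+1)}n^{-2\beta/(2\beta+1)}+\frac Cn$$
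for all $\beta,Q>0$ and $n\ge1$. The leading constant is that of the best projection estimator, which is larger than Pinsker's constant.

**Exponential ellipsoids.** Let $\Theta=\{\theta:\sum_ie^{2\beta i}\theta_i^2\le Q\}$ and $N=\lfloor\log n/(2\beta)\rfloor$. On $\Theta$ we have $r_n(\theta)\le(N+1+Q)/n$. Also, $\Theta$ contains the box $\{\theta\in S_N:|\theta_i|\le a_i\}$ with $a_i^2=Q(1-e^{-\beta})e^{\beta(N-i)}/n$.

By the van Trees inequality [12], the cosine-squared prior on $[-a,a]$ for a normal mean with variance $1/n$ has Bayes risk at least $(n+\pi^2/a^2)^{-1}$. So the minimax risk over $\Theta$ is at least
$$\frac1n\sum_{i\le N}\Big(1-\frac{\pi^2}{na_i^2}\Big)\ge\frac1n\Big(N-\frac{\pi^2}{Q(1-e^{-\beta})^2}\Big).$$
Hence on every exponential ellipsoid the maximal risk of $\widehat\theta$ is within $O(1/n)$ of the minimax risk over all estimators.

## 5. TECHNICAL RESULTS

Fix $n$, $\theta_0$ and $h\in\{1,2\}$. Write $N=N_h$ and $\mu=\sqrt n\theta_0$, so that $y=\mu+\xi$. By the definition of $N$,
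$$\sum_{a<i\le N}\mu_i^2\ge h(N-a),\qquad\sum_{N<i\le b}\mu_i^2\le h(b-N),\qquad0\le a\le N\le b.\tag{7}$$
Let $\mathbf P$ and $\mathbf E$ refer to the joint law of $(X,J,\zeta)$, where $X\sim P_{\theta_0}$ and $J$ is drawn from its posterior.

We write $Y\preceq Y'$ if $\mathbf P(Y-Y'>u)\le Ce^{-cu}$ for all $u\ge0$. Equivalently, $\mathbf Ee^{c(Y-Y')}\le C$ for some absolute constants. This relation is transitive, and a fixed number of such inequalities can be added. Suppose that $R_j\ge0$ and $R_j\preceq0$ with the same constants for all $j$, and that nonrandom $a_j\ge0$ satisfy $\sum_ja_j\le C$. Then $\sum_ja_jR_j\preceq0$ by Jensen's inequality.

For a standard normal $\zeta$, $|a|\le1/4$ and $b\in\mathbb R$,
$$Ee^{a(\zeta^2-1)+b\zeta}=\frac{e^{-a}}{\sqrt{1-2a}}\exp\Big\{\frac{b^2}{2(1-2a)}\Big\}\le e^{2a^2+b^2}.\tag{8}$$
Call a sequence $w$ with values in $[0,1]$ *admissible* in either of two cases: it is supported and nondecreasing on $\{1,\dots,N\}$, or it is supported, nonincreasing and summable on $\{N+1,N+2,\dots\}$.

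**Lemma 1.** *For each $\varepsilon\in(0,1)$ there is $R=R(y)\ge0$, with $R\preceq0$ and constants depending only on $\varepsilon$, such that for all admissible $w$ simultaneously*
$$\Big|\sum w_i(y_i\xi_i-1)\Big|\vee\Big|\sum w_i(y_i^2-\mu_i^2-1)\Big|\le\varepsilon\sum w_iy_i^2+R,\qquad\sum w_i\xi_i^2\le2\sum w_i+R.$$

*Proof.* Since $w_i=\int_0^1I\{w_i>x\}dx$, it suffices to treat sums over the intervals $(a,N]$ and $(N,b]$. Put $\varepsilon'=\varepsilon/8$. Use (8) and the maximal inequality for nonnegative supermartingales, summing from $N$ in either direction. This gives $0\le R_0\preceq0$ such that, on all these intervals,
$$\Big|\sum\mu_i\xi_i\Big|\le2\varepsilon'\sum\mu_i^2+R_0,\qquad\Big|\sum(\xi_i^2-1)\Big|\le2\varepsilon'\sum1+R_0.$$
The last claim follows. Next, $y_i\xi_i-1=\mu_i\xi_i+\xi_i^2-1$ and $y_i^2-\mu_i^2-1=2\mu_i\xi_i+\xi_i^2-1$. So both sums in the first claim are bounded in absolute value by $4\varepsilon'\sum(\mu_i^2+1)+3R_0$. The second of these bounds gives $\sum(\mu_i^2+1)\le2\sum y_i^2+6R_0$. Take $R=6R_0$. □

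The posterior of $J$ will be studied by comparing each path with a modified path.

**Lemma 2.** *Let $\mathcal A$ be a countable disjoint union of cylinders $\{J_1=j_1,\dots,J_r=j_r\}$, and let $\Phi$ map $\mathcal A$ injectively into the nondecreasing paths. Suppose that on each cylinder $\Phi$ keeps $J_r,J_{r+1},\dots$ and replaces $j_1,\dots,j_{r-1}$ by fixed values, changing $j_1$ by at most one. Then*
$$E\big(I_{\mathcal A}\,e^{\Psi(\Phi J)-\Psi(J)}\mid X\big)\le q^{-2}.$$

*Proof.* The cylinder has prior probability $c_0p^{r-1}q^{j_r+|j_1|-j_1}$, so its image has at least $q^2$ times this probability. The law of the continuation depends only on $j_r$, and the images are disjoint. Hence $\int_{\mathcal A}e^{\Psi(\Phi J)}d\Pi\le q^{-2}\int_{\Phi\mathcal A}e^\Psi d\Pi\le q^{-2}Z$. □

Let $K_j=\#\{i:J_i\le j\}$, and call $I_j=(K_{j-1},K_j]=\{i:J_i=j\}$ the $j$th block. Put $m=\lceil\log_\gamma n\rceil\ge0$ and $K=K_m$. Then
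$$\nu/\gamma<v(m)\le\nu,\qquad\kappa(m)\ge0.4,\qquad\lambda(j)\ge0.4\ \ (j\le m+1),\qquad\sum_{j\le m}\kappa(j)\le C.\tag{9}$$
Let $t=(\gamma-1)/2=0.005$. We have $\kappa(j)/\kappa(j-1)=1+(\gamma-1)\lambda(j)\le\gamma$, and $(x-1)/x\le\log x\le x-1$ for $x>0$. These give
$$\psi_{j-1}(x)-\psi_j(x)\ge t\lambda(j)\big(\kappa(j)x^2/\gamma-1\big),\tag{10}$$
$$\psi_{j+1}(x)-\psi_j(x)\ge t\lambda(j+1)\big(1/\gamma-\kappa(j)x^2\big).\tag{11}$$

The next lemma shows that the variance of each block with $j\le m$ fits the data.

**Lemma 3.** *For $j\le m$, define*
$$U_j=\max_{0\le k\le|I_j|}\sum_{K_{j-1}<i\le K_{j-1}+k}(\kappa_iy_i^2-1.02),\qquad V_j=\max_{0\le k\le|I_j|}\sum_{K_j-k<i\le K_j}(0.98-\kappa_iy_i^2).$$
*Then $U_j\preceq0$ and $V_j\preceq0$, with constants independent of $j$.*

*Proof.* Fix $k\ge1$. Split $\mathcal A=\{|I_j|\ge k\}$ into cylinders by fixing the path up to the index $K_j+1$. Let $\Phi$ subtract one from $J_i$ at the first $k$ indices of $I_j$. These become the last $k$ indices of block $j-1$, so $\Phi$ is injective.

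If the $k$th sum in $U_j$ exceeds $u\ge0$, then (9) and (10) give $\Psi(\Phi J)-\Psi(J)\ge0.4t(0.01k+u)/\gamma$. By Lemma 2, this event has posterior probability at most $q^{-2}e^{-c(k+u)}$. Now sum over $k$.

For $V_j$, add one to $J_i$ at the last $k$ indices of $I_j$, which become the first $k$ indices of block $j+1$. Then argue in the same way, using (11) and $1/\gamma>0.99$. □

Beyond the index $K$, the data are small on average and are shrunk almost completely.

**Lemma 4.** *Let $U=\sup_{k\ge0}\sum_{K<i\le K+k}(y_i^2-1.02-\nu)$ and $\Lambda=\sum_{i>K}\lambda_i$. Then $U\preceq0$ and $\Lambda\preceq0$.*

*Proof.* Put $f(x)=\frac12(xz+\log(1-x))$, where $z$ is defined by $f(\lambda(m))=\alpha$. The maximum of $\frac12(x(1+\nu)+\log(1-x))$ over $x<1$ is $\alpha$, so $z\ge1+\nu$. By (9),
$$z=\frac{2\alpha+\log(1+v(m))}{\lambda(m)}\le\frac\nu{\lambda(m)}\le\nu+\gamma.$$
Let $\eta=\lambda(m)-\lambda(m+1)=(\gamma-1)\kappa(m)\lambda(m+1)\ge0.0016$, and let $\delta=10^{-7}\le\eta^2/8$. We have $f'(\lambda(m))=\frac12(z-1-v(m))\ge0$ and $f''\le-1/2$. Thus $0\le f(\lambda(j))\le\alpha-\eta^2/4$ for $j>m$, and
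$$0\le a_j:=f(\lambda(j))+\delta\lambda(j)\le\min\{\alpha-\delta,\ C\gamma^{m-j}\},\qquad j>m.\tag{12}$$

Let $H=(J_1,\dots,J_K)$, a finite and possibly empty word, and put $\Psi(H)=\sum_{i\le K}\psi_{J_i}(y_i)$. Since $m\ge0$ and the geometric law is memoryless, under the prior the lengths $|I_j|$, $j>m$, are independent of $H$ and of each other, with $\Pi(|I_j|=k)=qp^k$. Also
$$\Pi(H)=c_0p^{K-1}q^{m+1+|J_1|-J_1}\quad(K\ge1),\qquad\Pi(H=\emptyset)=c_0p^{-1}q^{m+1}.$$
So the word $H^k$, obtained by appending $k$ entries equal to $m$, satisfies $\Pi(H^k)=e^{-\alpha k}\Pi(H)$.

Put $G_k=\sum_{K<i\le K+k}(y_i^2-z-\delta)$ and $G=\sup_{k\ge0}G_k$. These depend on $J$ only through $H$, and $U\le G<\infty$. Summation by parts gives $\sum_{i>K}\lambda_i(y_i^2-z-\delta)\le\lambda(m+1)G$. Therefore
$$\Psi(J)+\frac{\delta\Lambda+\eta G}2\le\Psi(H)+\frac{\lambda(m)G}2+\sum_{j>m}a_j|I_j|.$$
By (12), the prior expectation of $\exp\{\sum_{j>m}a_j|I_j|\}$ is $\prod_{j>m}q/(1-pe^{a_j})\le C$. Moreover, $\Psi(H^k)-\Psi(H)=\alpha k+\lambda(m)(G_k+\delta k)/2$. It follows that
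$$
\begin{aligned}
Z\,E\big(e^{(\delta\Lambda+\eta G)/2}\mid X\big)&\le C\sum_{k\ge0}\sum_H\Pi(H)e^{\Psi(H)+\lambda(m)G_k/2}\\
&=C\sum_{k\ge0}e^{-\delta\lambda(m)k/2}\sum_H\Pi(H^k)e^{\Psi(H^k)}\le C\sum_H\Pi(H)e^{\Psi(H)},
\end{aligned}
$$
because $H\mapsto H^k$ is injective for each $k$.

Finally, $\psi_j\ge-v(j)/2$, and $\sum_{j>m}v(j)|I_j|$ has prior expectation at most $C$. Jensen's inequality gives $Z\ge c\sum_H\Pi(H)e^{\Psi(H)}$. Hence $E(e^{(\delta\Lambda+\eta G)/2}\mid X)\le C$. □

We now use the oracle property of $N$. Let $\kappa^*=0.62/(1+h)\in[0.2,0.31]$, let $m'$ be the largest $j$ with $\kappa(j)\le\kappa^*$, and put $L=K_{m'}$. Note that $0<m-m'\le C$.

**Lemma 5.** *We have $(L-N)_+\preceq0$. Moreover, there is $R=R(y)\ge0$ with $R\preceq0$ such that, for all nonrandom $0\le w_1\le\dots\le w_N\le1$,*
$$E\Big(\exp\Big\{t\sum_{i\le N}w_i(0.6-\kappa_iy_i^2)\Big\}\ \Big|\ X\Big)\le Ce^{tR}.\tag{13}$$

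*Proof.* Fix $a\ge0$ and $k\ge1$. On $\{L=a+k\}$, let $\Phi$ add one to $J_i$ for $a<i\le a+k$. This map is injective, and it preserves monotonicity because $J_{L+1}>J_L$. For $i\le L$ we have $\lambda(J_i+1)/\gamma\ge1/\gamma-\kappa^*\ge0.68$. So (11) gives
$$\Psi(\Phi J)-\Psi(J)\ge t\sum_{a<i\le L}(0.68-\kappa_iy_i^2).$$
Put $W_a=\sum_{a<i\le L}(0.65-\kappa_iy_i^2)$. Applying Lemma 2 for each $k$, we get
$$E(e^{tW_a}\mid X)\le1+q^{-2}\sum_{k\ge1}e^{-0.03tk}\le C.\tag{14}$$

By (7) and Lemma 1 with $\varepsilon=0.01$, for all $a\le N\le b$,
$$\kappa^*\sum_{a<i\le N}y_i^2\ge0.6(N-a)-R,\qquad\kappa^*\sum_{N<i\le b}y_i^2\le0.63(b-N)+R.\tag{15}$$
Since $\kappa_i\le\kappa^*$ for $i\le L$, we obtain $W_N\ge0.02(L-N)_+-R$. Together with (14), this proves the first claim.

Next, for $0\le a\le N$,
$$\sum_{a<i\le N}(0.6-\kappa_iy_i^2)\le W_a+R.$$
Indeed, if $L\ge N$, the left-hand side is at most $W_a-W_N$. If $L<N$, use $\kappa_i>\kappa^*$ for $i>L$ and apply (15) to the interval $(a\vee L,N]$. By (14), inequality (13) holds for the indicators of the intervals $(a,N]$, $0\le a\le N$. Every $w$ in the statement is a convex combination of these, and the left-hand side of (13) is convex in $w$. □

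The remaining difficulty is the correlation between the noise and the small values of $\kappa_i$. For these, the error $\varepsilon\sum\kappa_iy_i^2$ in Lemma 1 is too large, and we use a change of variables instead.

**Lemma 6.** *Let $w_i=\min(\kappa_i,0.01)$. Then*
$$-\sum_{i\le N}w_iy_i\xi_i\preceq\sum_{i\le N}w_i(1.005\,\kappa_iy_i^2-1.59).$$

*Proof.* All sums and products in $i$ are over $i\le N$. Let $g$ range over the countably many values of $(J_1,\dots,J_N)$, and let $P_y(g)$ be its posterior probability. Denote by $\kappa_i^g,w_i^g$ the corresponding values of $\kappa_i,w_i$. Define $y^g$ by $y_i^g=(1+tw_i^g)y_i$ for $i\le N$ and $y_i^g=y_i$ for $i>N$. Put
$$\Delta_i=\tfrac12\big((y_i^g)^2-y_i^2\big)=tw_i^g(1+tw_i^g/2)y_i^2\ge tw_i^gy_i^2.$$
Replacing $y$ by $y^g$ adds $\sum(1-\kappa_i)\Delta_i$ to $\Psi(J)$. Hence, by (13),
$$P_{y^g}(g)=\frac{P_y(g)\,e^{-\sum\kappa_i^g\Delta_i}}{E(e^{-\sum\kappa_i\Delta_i}\mid X)}\ge cP_y(g)\exp\Big\{\sum(0.6tw_i^g-\kappa_i^g\Delta_i)-tR(y)\Big\}.\tag{16}$$
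A linear change of variables in the Gaussian integral gives
$$\mathbf EP_y(g)=\mathbf E\Big[P_{y^g}(g)\prod(1+tw_i^g)\exp\big\{-tw_i^gy_i\xi_i-\tfrac12(tw_i^gy_i)^2\big\}\Big].$$
Since $w_i^g\le\kappa_i^g\le1$, we have
$$\log(1+tw_i^g)\ge0.99\,tw_i^g,\qquad\tfrac12(tw_i^gy_i)^2+\kappa_i^g\Delta_i\le t(1+t)w_i^g\kappa_i^gy_i^2.$$
Insert these bounds and (16), and sum over $g$. The result is
$$1\ge c\,\mathbf E\exp\Big\{t\sum w_i(1.59-y_i\xi_i-1.005\,\kappa_iy_i^2)-tR\Big\}.$$
As $R\preceq0$, the lemma follows. □

## 6. PROOFS OF THE THEOREMS

Theorems 1 and 2 follow from a single estimate.

**Proposition 1.** *Let $(\nu,s,\omega)$ be one of $(\frac34,0,1)$, $(\frac34,1,2)$, $(\frac32,1,1)$. Put $h=(1+s)/\omega$ and $N=N_h$. Then*
$$D:=\sum_i\big(\lambda_iy_i+s\sqrt{\lambda_i}\zeta_i-\mu_i\big)^2-\sum_{i\le N}(\xi_i+s\zeta_i)^2-\omega\sum_{i>N}\mu_i^2\preceq0.$$

*Proof.* Put $\varepsilon=10^{-5}$, $w_i=\min(\kappa_i,0.01)$, $d_i=\lambda_iy_i-\mu_i=\xi_i-\kappa_iy_i$, and
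$$A=\sum_{i\le N}\kappa_i^2y_i^2,\qquad B=\sum_{i\le N}\kappa_i,\qquad A'=\sum_{i>N}\lambda_iy_i^2,\qquad B'=\sum_{i>N}\lambda_i.$$
Then $D=D_1+D_2+sD_3$, where
$$D_1=\sum_{i\le N}(d_i^2-\xi_i^2),\qquad D_2=\sum_{i>N}(d_i^2-\omega\mu_i^2),\qquad D_3=\sum_i(a_i\zeta_i^2+2b_i\zeta_i).$$
Here $(a_i,b_i)=(-\kappa_i,\sqrt{\lambda_i}d_i-\xi_i)$ for $i\le N$, and $(a_i,b_i)=(\lambda_i,\sqrt{\lambda_i}d_i)$ for $i>N$.

*Step 1: removing the noise.* We have $D_1=A-2\sum_{i\le N}\kappa_iy_i\xi_i$. The weights $\kappa_i-w_i=(\kappa_i-0.01)_+$, $i\le N$, are admissible and at most $100\kappa_i^2$. Apply Lemma 1 to these weights and Lemma 6 to $w_i$:
$$D_1\preceq(1+200\varepsilon)A-2B+\sum_{i\le N}w_i(2.01\,\kappa_iy_i^2-1.18).$$

Next,
$$d_i^2-\omega\mu_i^2\le-\lambda_i(1+\kappa_i)y_i^2+2\lambda_iy_i\xi_i-(\omega-1)\lambda_i\mu_i^2.$$
The weights $\lambda_i$, $i>N$, are admissible, so Lemma 1 gives
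$$D_2\preceq\sum_{i>N}\lambda_i\big(1+\omega-(\omega+\kappa_i)y_i^2\big)+3\varepsilon A'.$$

Finally, (8), applied conditionally on $(X,J)$, and Fatou's lemma give $D_3\preceq\sum a_i+\varepsilon\sum(2a_i^2+4b_i^2)$. For $i\le N$ we have $b_i^2\le2\kappa_i\xi_i^2+2\kappa_i^2y_i^2$, since $1-\sqrt{\lambda_i}\le\kappa_i$. For $i>N$ we have $b_i^2\le2\lambda_i(\xi_i^2+y_i^2)$. By the last claim of Lemma 1,
$$D_3\preceq B'-B+18\varepsilon(A+B+A'+B').$$

Adding the three bounds, we obtain $D\preceq T_1+T_2$, where
$$T_1=\sum_{i\le N}\Big[(1.01\kappa_i+2.01w_i)\kappa_iy_i^2-(1.99+s)\kappa_i-1.18w_i\Big],$$
$$T_2=\sum_{i>N}\lambda_i\Big[1.01+s+\omega-(\omega-0.01+\kappa_i)y_i^2\Big].$$

*Step 2: the term $T_1$.* For $j\le m$, the set $I_j\cap[1,N]$ is an initial segment of $I_j$, say of length $k$. On it $\kappa_i=\kappa(j)$ and $w_i=w\le\kappa(j)$ are constant, and $\sum\kappa_iy_i^2\le1.02k+U_j$. Its contribution to $T_1$ is therefore at most
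$$k\big(-0.95\kappa(j)+0.88w\big)+3.02\,\kappa(j)U_j\le3.02\,\kappa(j)U_j.$$
For $K<i\le N$, the summand is at most $1.04y_i^2-(1.99+s)+3\lambda_i$. In all three cases $1.04(1.02+\nu)<1.99+s$. Thus
$$T_1\le3.02\sum_{j\le m}\kappa(j)U_j+1.04\,U+3\Lambda\preceq0$$
by (9) and Lemmas 3 and 4.

*Step 3: the term $T_2$.* Every summand is at most $4.01\lambda_i$. So the indices with $i\le L$ or $i>K$ contribute at most $4.01((L-N)_++\Lambda)$.

The other indices lie in the blocks with $m'<j\le m$. For such $j$, the set $I_j\cap(N,\infty)$ is a final segment of $I_j$, say of length $k$, and on it $\sum\kappa_iy_i^2\ge0.98k-V_j$. Put $\tau_j=1+(\omega-0.01)(1+v(j))$, and note that $\tau_j\le1+2/\kappa^*\le11$. The segment contributes at most
$$\lambda(j)\big[(1.01+s+\omega-0.98\tau_j)k+\tau_jV_j\big].$$
Since $v(j)>\nu/\gamma$, in the three cases $0.98\tau_j$ exceeds $2.6$, $4.3$ and $3.3$ respectively, while $1.01+s+\omega$ equals $2.01$, $4.01$ and $3.01$. The coefficient of $k$ is thus negative, and
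$$T_2\le4.01\big((L-N)_++\Lambda\big)+11\sum_{m'<j\le m}V_j\preceq0$$
by Lemmas 3–5 and $m-m'\le C$. □

**Proof of Theorem 1.** Take $(\nu,s,\omega)=(\frac34,0,1)$. By (3), $\sqrt n\,\widehat\theta_i=E(\lambda_iy_i\mid X)$. Jensen's inequality gives
$$n\|\widehat\theta-\theta_0\|^2-n\|\widehat\theta(N_1)-\theta_0\|^2\le E(D\mid X),\qquad\mathbf Ee^{cE(D\mid X)}\le\mathbf Ee^{cD}\le C.$$
Both claims follow, since the risk of $\widehat\theta(N_1)$ is at most $r_n(\theta_0)$. □

**Proof of Theorem 2.** Take $s=1$, with $\omega=1$ in part (i) and $\omega=2$ in part (ii). For the posterior draw (3),
$$n\|\theta-\theta_0\|^2=2\chi^2+\omega\sum_{i>N}\mu_i^2+D,\qquad\chi^2=\tfrac12\sum_{i\le N}(\xi_i+\zeta_i)^2.\tag{17}$$
In part (i), put $\theta_i^\circ=(X_i+n^{-1/2}\zeta_i)I\{i\le N\}$. This is a draw from the oracle posterior, and $D=n\|\theta-\theta_0\|^2-n\|\theta^\circ-\theta_0\|^2$. So (4) is Proposition 1.

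Let $\varrho=2N+\omega\sum_{i>N}\mu_i^2$. This equals $n\rho_n(\theta_0)$ in part (i) and is at most $2nr_n(\theta_0)$ in part (ii). The variable $\chi^2$ is chi-squared with $N$ degrees of freedom, so taking expectations in (17) proves the risk bounds.

For the tail bounds, (17) and the triangle inequality give
$$\sqrt n\,\|\theta-\theta_0\|\le\sqrt\varrho+\sqrt2\,(\chi-\sqrt N)_++\sqrt{D_+}.$$
It remains to use $D\preceq0$ and the Gaussian concentration inequality $\mathbf P(\chi>\sqrt N+x)\le e^{-x^2/2}$, $x\ge0$. □

**Proof of Theorem 3.** By rescaling, assume $n=1$. For the first bound we may assume that the supremum is finite. Let the true signal $\mu\in S_N$ be random, with independent $\mathcal N(0,\sigma^2)$ coordinates.

For $i\le N$, put $f_i(X)=E(\theta_i\mid X)$. Differentiating Bayes' formula gives $\partial f_i/\partial X_i=\operatorname{Var}(\theta_i\mid X)$, which is integrable. Gaussian integration by parts then gives $E\operatorname{Var}(\theta_i\mid X)=Ef_i\xi_i$. Hence coordinate $i$ contributes to $E\mathcal R(\mu)$ the amount
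$$E(f_i-\mu_i)^2+Ef_i\xi_i=E\big(f_i-X_i+\tfrac32\xi_i\big)^2-\frac14\ge\frac94\cdot\frac{\sigma^2}{1+\sigma^2}-\frac14.$$
Here we used that $\xi_i$ has conditional variance $\sigma^2/(1+\sigma^2)$ given $X$. Sum over $i\le N$ and let $\sigma\to\infty$.

For the second bound, fix $\varepsilon\in(0,a)$. The posterior is carried by $\ell_2$, so $p_i=E_0\Pi(|\theta_i|>\varepsilon\mid X)\to0$ by dominated convergence. By the Cauchy–Schwarz inequality,
$$E_{ae_i}\Pi(|\theta_i|>\varepsilon\mid X)\le(p_ie^{a^2})^{1/2}\to0.$$
Thus $\liminf_i\mathcal R(ae_i)\ge(a-\varepsilon)^2$, and we let $\varepsilon\to0$.

The last assertion follows by letting $N\to\infty$ in the first bound and $a\to\infty$ in the second. □

## REFERENCES

1. A. Babenko and E. Belitser, "Oracle Convergence Rate of Posterior under Projection Prior and Bayesian Model Selection", Math. Methods Statist. **19**, 219–245 (2010).
2. E. Belitser, "On Coverage and Local Radial Rates of Credible Sets", Ann. Statist. **45**, 1124–1151 (2017).
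3. E. Belitser and N. Nurushev, "General Framework for Projection Structures", arXiv:1904.01003.
4. P. C. Bellec and D. Yang, "The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers", in *Proc. 37th Intern. Conf. on Machine Learning* (2020).
5. R. Beran and L. Dümbgen, "Modulation of Estimators and Confidence Sets", Ann. Statist. **26**, 1826–1856 (1998).
6. A. Bhattacharya and D. B. Dunson, "Sparse Bayesian Infinite Factor Models", Biometrika **98**, 291–306 (2011).
7. L. Cavalier and A. Tsybakov, "Penalized Blockwise Stein's Method, Monotone Oracles and Sharp Adaptive Estimation", Math. Methods Statist. **10**, 247–282 (2001).
8. E. Chernousova, Yu. Golubev, and E. Krymova, "Ordered Smoothers with Exponential Weighting", Electron. J. Statist. **7**, 2395–2419 (2013).
9. J. Datta, N. Polson, and V. Sokolov, "Bayesian Global-Local Regularization", arXiv:2512.13992.
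10. C. Gao, A. W. van der Vaart, and H. H. Zhou, "A General Framework for Bayes Structured Linear Models", Ann. Statist. **48**, 2848–2878 (2020).
11. C. Gao and H. H. Zhou, "Rate Exact Bayesian Adaptation with Modified Block Priors", Ann. Statist. **44**, 318–345 (2016).
12. R. D. Gill and B. Y. Levit, "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound", Bernoulli **1**, 59–79 (1995).
13. Q. Han, "Oracle Posterior Contraction Rates under Hierarchical Priors", Electron. J. Statist. **15**, 1085–1153 (2021).
14. J. Johannes, A. Simoni, and R. Schenk, "Adaptive Bayesian Estimation in Indirect Gaussian Sequence Space Models", arXiv:1502.00184.
15. A. Kneip, "Ordered Linear Smoothers", Ann. Statist. **22**, 835–866 (1994).
16. G. Leung and A. R. Barron, "Information Theory and Mixing Least-Squares Regressions", IEEE Trans. Inform. Theory **52**, 3396–3410 (2006).
17. C. M. Stein, "Estimation of the Mean of a Multivariate Normal Distribution", Ann. Statist. **9**, 1135–1151 (1981).
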